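# Every Consistent Subset Generalizes: Finite-Sample Guarantees for Nearest-Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Nearest-neighbor condensation* replaces a training set $P$ by a *consistent* subset, that is, one whose nearest-neighbor rule labels all of $P$ correctly. Consistency does not mention new queries. Known guarantees for new queries need a subset that is small, satisfies a stronger criterion, or comes from a particular algorithm.

We show that for random data in $\mathbb R^d$, consistency alone suffices. At every sample size $n$ and for every distribution of the labels, the expected risk of the *worst* consistent subset is at most a constant times the risk of the full nearest-neighbor rule, plus a term depending only on $n$ and the input density. That term is absorbed for Gaussian mixtures and for densities bounded above and below on a convex body. The bound extends to all subsets of $P$ after adding a multiple of the training error. On convex bodies we also allow adversarial labels: every consistent subset agrees with the full rule outside a set of probability $O(\kappa\log^2 n/n)$, where $\kappa$ is the number of nearest-enemy points. Finally, the constant must grow exponentially with $d$, and the additive term cannot be dropped in general.

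## 1 Introduction

The *nearest-neighbor rule* stores a training set $P$ of $n$ labeled points and gives each query the label of the closest one. To save space and query time, Hart [17] proposed storing only a subset that still classifies every training point correctly. He also raised the question of how much error this adds at a given sample size. Many algorithms for this *condensation* problem have followed, and they select very different subsets.

Flores-Velazco and Mount [11] stressed that Hart's criterion protects the training points only, whereas a classifier is built for the other points. They introduced stronger criteria, under which the subset is a *coreset* with a guarantee for every query. The price is a larger subset, and their guarantee does not cover the classical algorithms.

This paper asks what the original criterion already implies. There may be exponentially many consistent subsets, and their Voronoi cells can be long, thin, and steered between the training points. We prove that, under a mild condition on the input density, none of them is much worse than $P$ itself.

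**Preliminaries.** Fix $d\ge2$. Let $(X,Y)$ be a random point of $\mathbb R^d$ with a label from a finite set, where $X$ has distribution $\mu$ and density $f$. The training set $P$ consists of $n$ independent copies, called *samples*. The label of $p\in P$ is $l(p)$. Samples with different labels are *enemies*, and $\kappa$ is the number of samples that are the nearest enemy of some sample.

For a nonempty $R\subseteq P$, let $\mathrm{nn}(x,R)$ be the point of $R$ closest to $x$, with ties broken by index, and let $h_R(x)$ be its label. The *risk* and the number of *training errors* of $R$ are
$$L(R)=\Pr[h_R(X)\ne Y\mid P],\qquad k(R)=|\{p\in P: h_R(p)\ne l(p)\}|.$$
The subset is *consistent* if $k(R)=0$. Our benchmark is $L_n=\mathbb E\,L(P)$, the risk without condensation.

Let $s(x)$ be the supremum of the radii $t$ for which $f$ is positive and varies by a factor of at most 2 on the ball $B(x,t)$, or $0$ if there is no such radius. The function $s$ is finite and 1-Lipschitz. Define
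$$\tau_n=\mathbb E\min\Big\{1,\ \frac{(nf(X))^{-1/d}}{s(X)}\Big\}.$$
This compares the spacing of the samples with the distance over which the density changes. It does not involve the labels, and it tends to zero whenever $f$ is continuous $\mu$-almost everywhere.

We call $f$ *regular* if it lies between two positive constants on a convex body and vanishes outside it. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Related Work.** Cover and Hart [6] bounded the limit of $L_n$ by twice the Bayes risk. Well-known condensation algorithms include CNN [17], FCNN [1], MSS [2] and RSS [10]. The general tool for bounding their risk is sample compression [7, 13], which gives $O\big(\frac{|R|}{n}\log\frac{en}{|R|}\big)$ for a consistent subset $R$. This requires a separate bound on $|R|$, carries a logarithmic factor, and is vacuous for large subsets. Bayes consistency and convergence rates are known for rules designed for that purpose, using nets, relabeling or weights [14, 15, 16, 19].

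On the geometric side, keeping all points that define the decision boundary preserves the rule exactly [9]. The coresets of [11] and the data structure of [12] return the label of an approximate nearest neighbor for every query. The *weak* coresets of [11] protect the queries whose nearest enemy is at least $1+2/\alpha$ times farther than their nearest neighbor, provided consistency holds with a slack factor $1+\alpha$. For ordinary consistency, where $\alpha=0$, this gives no guarantee.

We know of no earlier finite-sample bound that holds for all consistent subsets regardless of their size.

**Contributions.** The main result bounds the risk of all subsets at once.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that for every density, every conditional distribution of the labels, and every $n$,*
$$\mathbb E\max_{\emptyset\ne R\subseteq P}\Big(L(R)-C\,\frac{k(R)}{n}\Big)\ \le\ C\,(L_n+\tau_n).$$
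*For regular densities, $\tau_n$ can be replaced by $n^{-1/d}$. The constant then also depends on the convex body and on the ratio of the density bounds.*

**Corollary 2.** *Let $f$ be regular or a finite mixture of nondegenerate Gaussians. For every conditional distribution of the labels there is a constant $C'$, depending on the distribution, such that for all $n$,*
$$\mathbb E\max_{R\text{ consistent}}L(R)\ \le\ C' L_n .$$

Thus every condensation algorithm attains the error rate of the full rule, whatever the noise and however rough the class boundary. Since $\mu\{h_R\neq h_P\}\le L(R)+L(P)$, bounds of the same order hold for the probability that condensation changes an answer. At the cost of logarithmic factors, the labels need not be random at all.

**Theorem 3.** *Let $f$ be regular. With probability at least $1-1/n$ over the positions of the samples, every labeling and every nonempty $R\subseteq P$ satisfy*
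$$\mu\{x:h_R(x)\ne h_P(x)\}=O\Big((\kappa+k(R))\,\frac{\log^2 n}{n}\Big).$$

The paper is organized as follows.

- Section 2 charges the decision boundary of an arbitrary subset to the class boundary, and proves Theorem 3.
- Section 3 removes the logarithms when the labels are random, and proves Theorem 1 and Corollary 2.
- Section 4 shows that $C$ must be at least exponential in $d$, even for RSS, and that some additive term is necessary.

We have not optimized the dependence of $C$ on $d$, and we do not claim that the factor $\log^2 n$ is tight.

## 2 Boundary Characterization

Suppose that two nearby queries get different labels from $R$. Move each one part of the way toward its nearest neighbor in $R$. The moved points are well inside their Voronoi cells, so we expect them to be labeled correctly. In that case the class boundary passes between them. We show that each small piece of the class boundary is charged in this way from only one small region.

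### 2.1 Faithful Queries

Nothing in this subsection is random. A *reference classifier* on a convex body $\Omega$ consists of a set $D$, which is a union of $N$ closed *pieces* of diameter at most $\delta$, and a locally constant labeling $g$ of $\Omega\setminus D$.

Consider $x\in\Omega$ such that $r=\mathrm{nn}(x,R)$ lies in $\Omega$, and put $x_t=r+t(x-r)$. For $0\le t<1$, the unique nearest point of $R$ to $x_t$ is $r$. Call $t$ *foreign* for $x$ if $x_t\notin D$ and $g(x_t)\ne l(r)$. We say that $x$ is:

- **faithful** if the foreign $t\in[\frac18,\frac34]$ have measure at most $\frac1{32}$, and **unfaithful** otherwise;
- **weakly faithful** if the foreign $t\in[\frac14,\frac12]$ have measure at most $\frac1{16}$.

If $x$ is faithful, then $x_u$ is weakly faithful for every $u\in[\frac12,1]$. We write $U$ for the set of unfaithful points.

**Lemma 4.** *Suppose that $R\subset\Omega$ or $\partial\Omega\subset D$. Let $Z$ be the set of weakly faithful points $x$ for which some weakly faithful $z$ has $|x-z|\le\delta$ and $h_R(z)\ne h_R(x)$. Then $Z$ can be covered by $O(N)$ balls of radius $\delta$.*

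The proof uses Minty's parametrization of a monotone map [20]. For Voronoi diagrams, the corresponding subdivision is Edelsbrunner's mixed complex [8].

*Proof.* Let $\Pi(w)$ be the convex hull of the points of $R$ nearest to $w$. If $r$ is nearest to $w$ and $r'$ is nearest to $w'$, adding the two inequalities between squared distances gives $\langle w-w',r-r'\rangle\ge0$. By linearity, the same holds for $v\in\Pi(w)$ and $v'\in\Pi(w')$. Hence $y=tw+(1-t)v$ and $y'=tw'+(1-t)v'$ satisfy
$$|y-y'|^2\ \ge\ t^2|w-w'|^2+(1-t)^2|v-v'|^2. \tag{1}$$

For $t\in[\frac14,\frac12]$, let $A_t$ be the set of $w$ such that $tw+(1-t)\Pi(w)$ meets $D$. By (1), $A_t$ is a union of at most $N$ sets of diameter at most $4\delta$.

Take $x\in Z$ with its partner $z$. Let $t\in[\frac14,\frac12]$ be foreign for neither point; such values have measure at least $\frac18$. The set
$$\bigcup_{w\in[x,z]}\big(tw+(1-t)\Pi(w)\big)$$
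contains a polygonal path from $x_t$ to $z_t$. To trace it, move $w$ along the segment, and whenever its nearest neighbor changes, hold $w$ fixed and move linearly from the old neighbor to the new one.

If this path avoided $D$, either hypothesis would keep it inside $\Omega\setminus D$. Then $g$ would be constant on it, contradicting $g(x_t)=h_R(x)\ne h_R(z)=g(z_t)$. So $[x,z]$ meets $A_t$, and $x$ is within distance $\delta$ of $A_t$.

Now take a maximal $\delta$-separated subset of $Z$. For each $t$, only $O(N)$ of its points are within distance $\delta$ of $A_t$. Integrating over $t$ shows that it has $O(N)$ points. ∎

### 2.2 Guarantees for Arbitrary Labels

It remains to control the unfaithful points. We use the following standard sampling bound.

**Lemma 5.** *Let $\mathcal F$ be a class of subsets of a set $B$, of bounded VC dimension. Draw independent, identically distributed points, with at most $M$ of them expected in $B$, where $M\ge2$. Let $n_F$ be the number that fall in $F$. For $u\ge1$, with probability at least $1-e^{-u}$, all $F\in\mathcal F$ satisfy*
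$$\tfrac14\mathbb E n_F-C(u+\log M)\ \le\ n_F\ \le\ 4\,\mathbb E n_F+C(u+\log M).$$

This follows from the Vapnik–Chervonenkis relative deviation inequalities [4, Theorem 5.1], applied conditionally on $n_B$, together with a Chernoff bound for $n_B$.

*Proof of Theorem 3.* We may assume that $\kappa\ge1$ and that $n$ is large. Let $\lambda$ be a large constant times $\log n$, and rescale space so that $\lambda\le nf\le C\lambda$ on the support $\Omega$. By John's theorem, a convex body lies between two ellipsoids whose volumes differ by a factor $d^d$. Lemma 5 for ellipsoids therefore gives the following, with probability at least $1-1/n$:

- every convex subset of $\Omega$ of volume at least 1 contains at least $c\lambda$ samples;
- every bounded convex set of volume $v$ contains $O(\lambda(1+v))$ samples.

Fix a constant $b$ such that $\operatorname{vol}(\Omega\cap B(x,b))\ge1$ for all $x\in\Omega$. Let the pieces of $D$ be the balls of radius $6b$ around the nearest-enemy points and the misclassified samples, so $N\le\kappa+k(R)$.

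For $x\in\Omega\setminus D$, all samples in $B(x,2b)$ are correctly classified. They also share one label, since otherwise one of them would have its nearest enemy in $B(x,6b)$. Thus $g=h_P$ is locally constant on $\Omega\setminus D$.

Let $V_r$ be the closed Voronoi cell of $r$ with respect to $R$, intersected with $\Omega$ and then shrunk toward $r$ by the factor $\frac34$. Put
$$W_r=\{y\in V_r\setminus D:\ g(y)\ne l(r)\}.$$
This set contains no sample. We claim that it can be covered by convex sets of volume $O(1)$, one for each piece that meets $V_r$.

For $y\in W_r$, the segment $[y,r]$ meets $D$. Let $u(y)$ be the distance from $y$ to $D\cap V_r$, and assign $y$ to a piece attaining this distance. The part of $V_r$ at distance less than $u(y)$ from $y$ is convex and avoids $D$. It therefore lies in $W_r$, and so has volume less than 1.

Among the points assigned to one piece, choose $y^*$ with $u(y^*)$ at least half the supremum. All these points lie in $V_r\cap B(y^*,3u(y^*)+12b)$. If $u(y^*)\ge b$, this set has volume at most $15^d$, as one sees by shrinking it toward $y^*$. Otherwise it has bounded diameter. This proves the claim.

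By (1) with $t=\frac34$, the points $r$ for which $V_r$ meets a given piece are within distance $48b$ of each other. There are $O(\lambda)$ of them, so we have used $O(N\lambda)$ convex sets in total.

Every unfaithful point belongs to $\bigcup_r\big(r+(W_r-r)/t\big)$ for a set of $t\in[\frac18,\frac34]$ of measure more than $\frac1{32}$. For each such $t$, this union is covered by $O(N\lambda)$ convex sets of volume $O(1)$. Integrating over $t$ gives
$$\operatorname{vol}U=O(N\lambda),\qquad |P\cap U|=O(N\lambda^2).$$

Finally, consider $x\in\Omega\setminus(D\cup U)$ with $h_R(x)\ne g(x)$.

**Case 1:** $B(x,b)$ contains a faithful sample $z$. Then $h_R(z)=g(x)$, so $x\in Z$. By Lemma 4, these points have volume $O(N)$.

**Case 2:** All samples in $B(x,b)$ are unfaithful. There are at least $c\lambda$ of them, so these points have volume $O(|P\cap U|/\lambda)=O(N\lambda)$.

The two rules thus differ on a set of volume $O(N\lambda)$, whose probability is $O(N\lambda^2/n)$. ∎

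## 3 Guarantees on the Risk

We first prove a local form of Theorem 1. Let $\Omega$ be a convex body and $\theta=\operatorname{diam}(\Omega)/24$. Call $x\in\Omega$ *internal* for $R$ if $\mathrm{nn}(z,R)\in\Omega$ for every $z\in\Omega$ within distance $\theta$ of the segment $[x,\mathrm{nn}(x,R)]$. Let $k_\Omega(R)$ count the training errors in $\Omega$, and put
$$m=n\mu(\Omega),\qquad L_n(\Omega)=\Pr[X\in\Omega,\ h_P(X)\ne Y].$$

**Theorem 6.** *Suppose that $f\ge f_0>0$ on $\Omega$, and that $f\le\Lambda f_0$ within distance $\theta$ of $\Omega$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\big(nL_n(\Omega)+m^{1-1/d}\big)$ such that every nonempty $R\subseteq P$ satisfies*
$$n\Pr[X\text{ is internal},\ h_R(X)\ne Y\mid P]\ \le\ C\,k_\Omega(R)+\Xi .$$
*The constant depends only on $d$, on $\Lambda$, and on $\Omega$ up to similarity.*

For bounded $m$, take $\Xi=m$. In Sections 3.1–3.3 we therefore assume that $m$ is large. We rescale space so that $nf_0=1$, and $\theta$ then exceeds any constant we need.

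### 3.1 A Reference Classifier

Tile space by closed cubes of side $\sigma\ge2$, a constant to be fixed in Section 3.3, and put $\delta=\sigma\sqrt d$.

- A cube is *pure* if it lies in the interior of $\Omega$ and one label has probability at least $\frac34$ given that $X$ is in the cube. This is the cube's label.
- A cube is *good* if it and all cubes touching it are pure with the same label.
- A cube is *bad* if it meets $\Omega$ and is not good.

Let the pieces of $D$ be the $N$ bad cubes, and let $g$ give each good cube its label. This is a deterministic reference classifier with $\partial\Omega\subset D$.

A sample in a pure cube is *clean* if it has the cube's label, and *noisy* otherwise. Let $\hat\nu$ be the number of noisy samples and $\nu=\mathbb E\hat\nu$. Let $\varphi(x,x')$ be the probability that labels drawn independently at $x$ and $x'$ differ.

**Lemma 7.** $N+\nu=O\big(nL_n(\Omega)+m^{1-1/d}\big)$.

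*Proof.* A given sample within distance $2\delta$ of $x\in\Omega$ is its nearest neighbor with probability at least $(1-C/n)^{n-1}\ge c$. Hence
$$nL_n(\Omega)\ \ge\ c\sum_{Q,Q'}n^2\int_Q\int_{Q'}\varphi\,d\mu\,d\mu,$$
where the sum is over equal or touching cubes inside $\Omega$. Each such cube has $n\mu(Q)\ge1$.

The term with $Q=Q'$ is at least $n\mu(Q)(1-p_Q)$, where $p_Q$ is the largest label probability in $Q$. These terms pay for $\nu$ and for the interior cubes that are not pure. Two touching pure cubes with different labels contribute at least $\frac9{16}$. Every bad cube equals or touches a cube of one of these two kinds, or one of the $O(m^{1-1/d})$ cubes meeting $\partial\Omega$. ∎

### 3.2 Unfaithful Queries

We thicken the segment of an unfaithful query into a tube, and charge the query to the samples in that tube. The difficulty is that nearby enemies can make the tube very thin.

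For $r\in P\cap\Omega$, list the other samples at distance less than 1 as $p_1,p_2,\dots$, in order of distance. Put $\rho_i=|p_i-r|$, and $\rho_i=1$ beyond the end of the list. Call $r$ *shallow* if the list contains an enemy of $r$, and *deep* otherwise. Define a simplex $S_r$ as follows.

- If $r$ is deep, $S_r=\frac1{16}\operatorname{conv}(0,e_1,\dots,e_d)$ for the standard basis.
- If $r$ is shallow, use Gram–Schmidt and sign changes to choose an orthonormal basis with $\langle e_i,p_j-r\rangle\le0$ whenever $j\le i$. Put $S_r=\frac1{16}\operatorname{conv}(0,\rho_2e_1,\dots,\rho_{d+1}e_d)$.

The smallest distance $\rho_1$ does not appear, which will be essential in Lemma 10. Checking the vertices shows that, for $q\in S_r$ and $p\in P\setminus\{r\}$,
$$\langle q,p-r\rangle\le\tfrac1{16}|p-r|^2\qquad\text{if $r$ is shallow or $|p-r|\ge1$.}\tag{2}$$

Let $v_r=\operatorname{vol}S_r$, and let $H_r$ be the union of the pure cubes whose label is not $l(r)$. For $x\in U$ with $r=\mathrm{nn}(x,R)$, define the Minkowski sums
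$$T(x)=r+[\tfrac18,\tfrac34](x-r)+S_r,\qquad T^*(x)=r+C_0\big(T(x)-T(x)\big),$$
where $C_0$ is a large constant. The Rogers–Shephard inequality [21] gives $\operatorname{vol}(T-T)\le4^d\operatorname{vol}T$ for convex $T$. Hence $\operatorname{vol}T^*(x)=O(\operatorname{vol}T(x))$.

**Lemma 8.** *Let $x,x'\in U$ have nearest neighbors $r,r'$ in $R$.*

1. *$h_R$ equals $l(r)$ throughout $T(x)$.*
2. *If $r,r'$ are both deep or both shallow, and $T(x)$ meets $T(x')$, then $x'\in T^*(x)$.*
3. *If $K=|x-r|\ge1$, then $\operatorname{vol}T(x)\ge Kv_r$ and $\operatorname{vol}(T(x)\cap H_r)\ge\frac1{32}\operatorname{vol}T(x)$.*

*Proof.* Let $y=x_t+q\in T(x)$. For any $p\in R$ to which (2) applies,
$$|y-p|^2-|y-r|^2=t\big(|x-p|^2-|x-r|^2\big)+(1-t)|p-r|^2-2\langle q,p-r\rangle\ \ge\ \tfrac18|p-r|^2 .$$
This covers all enemies of $r$ in $R$, proving the first statement.

Now suppose that also $y=x'_{t'}+q'\in T(x')$. The same inequality, applied to both tubes, forces $r=r'$ in the shallow case and $|r-r'|<1$ in the deep case. In both cases $S_r=S_{r'}$, and
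$$x'-r=\frac{t}{t'}(x-r)+\frac{q-q'}{t'}+\Big(\frac1{t'}-1\Big)(r-r').$$
Each term lies in a constant multiple of $T(x)-T(x)$. For the last term, use that $S_r-S_r$ contains a ball of constant radius around the origin when $r$ is deep. This proves the second statement.

For the third, let $a$ be the $(d-1)$-volume of the projection of $S_r$ along $x-r$. Since $\operatorname{diam}S_r\le\frac18$, we have $v_r\le a/8$. Each line parallel to $x-r$ that meets $T(x)$ does so in length between $\frac58K$ and $K$. For foreign $t$, the point $x_t$ lies in a good cube whose label is not $l(r)$, so $x_t+S_r\subset H_r$. Thus each such line meets $T(x)\cap H_r$ in length at least $K/32$. Integrating over these lines gives both bounds. ∎

Next we measure how evenly the samples are spread around $r$. Let $M_r$ be the least number, at least 1, such that
$$\tfrac18\operatorname{vol}(T\cap H)-M_r\log K\ \le\ |P\cap T\cap H|\ \le\ 4\Lambda\operatorname{vol}(T\cap H)+M_r\log K \tag{3}$$
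for all $K\in\{2,4,8,\dots\}$, all convex polytopes $T\subset B(r,K)$ with at most $(2d+2)^2$ vertices, and both $H\in\{\Omega,H_r\}$.

Apply Lemma 5 with $u\log K$ in place of $u$, and sum over $K$. This gives
$$\Pr[M_r>u]\le Ce^{-cu}, \tag{4}$$
conditionally on $r$ and its label, and also conditionally on one further labeled sample. Define
$$K_r=C_1(M_r/v_r)^{1+1/(2d)}$$
for a large constant $C_1$. Call $r$ *active* if it is shallow, noisy, or within distance $K_r$ of $D$. These notions do not depend on $R$.

**Lemma 9.** *For every $R$, the set $U$ is covered by the balls $B(r,K_r)$ around active samples, together with a set $U_1\subset\Omega$ satisfying*
$$\operatorname{vol}U_1+|P\cap U_1|=O(\hat\nu+k_\Omega(R)).$$

*Proof.* Let $x\in U$, $r=\mathrm{nn}(x,R)$ and $K=|x-r|$.

**Case 1:** $K\le K_r$. If $[r,x]$ meets $D$, then $r$ is active. Otherwise $g$ is constant on this segment and differs from $l(r)$. Then $r$ is noisy, and again active.

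**Case 2:** $K>K_r$. By Lemma 8,
$$\operatorname{vol}T(x)\ \ge\ Kv_r\ \ge\ C_1^{2d/(2d+1)}M_rK^{1/(2d+1)} .$$
Both $T(x)$ and $T^*(x)$ lie in a ball of radius $O(K)$ around $r$. For large $C_1$, the error terms in (3) are therefore at most $\operatorname{vol}T(x)/512$. It follows that
$$|P\cap T(x)\cap H_r|\ge\tfrac1{512}\operatorname{vol}T(x),\qquad |P\cap T^*(x)\cap\Omega|=O(\operatorname{vol}T(x)).$$
Since $h_R=l(r)$ on $T(x)$, every sample in $T(x)\cap H_r$ is noisy or misclassified.

Among the points of Case 2 whose nearest neighbor is deep, choose a maximal family with pairwise disjoint tubes. Do the same for shallow nearest neighbors. Both families are finite, because every tube contains a sample, and their tubes have total volume $O(\hat\nu+k_\Omega(R))$. By Lemma 8, the corresponding sets $T^*(x)\cap\Omega$ cover all points of Case 2. Let $U_1$ be their union. ∎

**Lemma 10.** $\mathbb E\sum_{r\text{ active}}K_r^d=O(N+\nu)$.

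*Proof.* A deep sample has $K_r\le CM_r^2$. By (4), the noisy deep samples contribute $O(\nu)$. The deep samples within distance $K_r$ of a fixed bad cube $Q$ contribute at most $C\int e^{-c\sqrt{\operatorname{dist}(x,Q)}}\,dx=O(1)$.

For a shallow sample, $\rho_1$ is the smallest of the $\rho_i$, so
$$v_r=c\,\rho_2\cdots\rho_{d+1}\ \ge\ c\prod_{i\ge1}\rho_i^{d/(d+1)} .$$
Consequently
$$K_r^d\le CM_r^{2d}\prod_{i\ge1}\rho_i^{-\beta},\qquad \beta=\frac{d\,(d+\frac12)}{d+1}<d .$$

Condition on $r$ and on one enemy $p$ at distance less than 1. For $\beta<\beta'<d$, independence shows that the product of $\rho_i^{-\beta'}$ over the other samples has expectation at most
$$\Big(1+\frac\Lambda n\int_{|z|<1}|z|^{-\beta'}dz\Big)^{n-2}=O(1).$$
By Hölder's inequality and (4), the conditional expectation of $K_r^d$ is $O(|p-r|^{-\beta})$. Summing over pairs, the shallow samples contribute at most
$$C\int_{x\in\Omega}\int_{|x'-x|<1}\varphi(x,x')\,|x-x'|^{-\beta}\,dx'\,dx .$$

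The part with $x\in D$ is $O(N)$. If $x\notin D$, then $x$ and $x'$ lie in pure cubes with the same label. In that case $\varphi(x,x')\le\epsilon(x)+\epsilon(x')$, where $\epsilon(x)$ is the probability that a sample at $x$ is noisy. Since $\int\epsilon\le\nu$, this part is $O(\nu)$. ∎

### 3.3 Errors on Faithful Queries

To apply Lemma 4 to a misclassified query, we need a correctly classified sample nearby. The subset might place its errors exactly where there is none. We rule this out by a Peierls argument, which applies because the errors are connected to $D$.

Let $\mathcal G$ be the set of good cubes $Q$ for which there are an internal faithful point $x$ and a parameter $u\in[\frac12,1]$ such that $x_u\in Q$ and the label of $Q$ differs from $h_R(x)$. Consider the graph on $\mathcal G$ and the bad cubes in which touching cubes are adjacent.

*Every component contains a bad cube.* Take $Q$, $x$ and $u$ as above. Some $t\in[\frac12,\frac34]$ is not foreign for $x$. Walk from $x_u$ to $x_t$. Until the walk meets $D$, it visits good cubes with the label of $Q$, and these all belong to $\mathcal G$. Since $t$ is not foreign, the walk must meet $D$.

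Call a good cube *vacant* if it has no clean sample. Suppose that $Q\in\mathcal G$ has a clean sample $z$. Since $x$ is internal and $\delta\le\theta$, we have $\mathrm{nn}(z,R)\in\Omega$. Therefore $z$ is misclassified, or $z\in U$, or $z$ witnesses that $x_u\in Z$. By Lemmas 4 and 9, the number of non-vacant cubes of $\mathcal G$ is
$$O\Big(k_\Omega(R)+\hat\nu+N+\sum_{r\text{ active}}K_r^d\Big). \tag{5}$$
By Lemma 9, the same expression bounds $\operatorname{vol}U$.

For a bad cube $Q$, let $J_Q$ be the largest size of a connected set of grid cubes that contains $Q$ and is at least half vacant, or $0$ if there is none. At most $(e3^d)^j$ connected sets of $j$ cubes contain $Q$. Any $i$ specified good cubes are all vacant with probability at most $e^{-3\sigma^di/4}$. Hence
$$\Pr[J_Q=j]\le(2e3^d)^je^{-3\sigma^dj/8}\le2^{-j},$$
once $\sigma$ is large enough in terms of $d$. In particular $\mathbb EJ_Q\le2$.

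A component that is at least half vacant has size at most $J_Q$ for any bad cube $Q$ in it. Any other component has size at most twice its number of non-vacant members. Thus $|\mathcal G|$ is at most $\sum_QJ_Q$ plus a quantity of order (5).

If $X$ is internal and $h_R(X)\ne Y$, then $X\in D$, or $Y\ne g(X)$, or $X\in U$, or $X$ lies in a cube of $\mathcal G$. The inequality of Theorem 6 therefore holds with
$$\Xi=C\Big(N+\nu+\hat\nu+\sum_{r\text{ active}}K_r^d+\sum_{Q\text{ bad}}J_Q\Big).$$
Lemmas 7 and 10 bound its expectation, which proves Theorem 6. ∎

For a regular density, take $\Omega$ to be the support. Every point of $\Omega$ is then internal, and the second statement of Theorem 1 follows.

### 3.4 General Densities

We cover space by balls on which the density is nearly constant. Theorem 6 handles the balls that are close to $R$. The remaining balls are classified by a part of $R$ for which there are few possibilities. Until the proof of Corollary 2, all constants depend only on $d$.

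Choose a maximal family of disjoint balls $B(c_j,t_j/5)$ with $t_j=s(c_j)/24>0$. Put
$$B_j=B(c_j,t_j),\qquad \Omega_j=B(c_j,12t_j),\qquad m_j=n\mu(B_j).$$
Since $s$ is 1-Lipschitz, the balls $B_j$ cover $\{s>0\}$. Intersecting balls $\Omega_j$ have radii within a factor 3, so by packing they have bounded overlap. Each $\Omega_j$ satisfies the hypothesis of Theorem 6 with $\Lambda=2$.

For $x\in B_j$, both $m_j$ and $n\mu(\Omega_j)$ are $\Theta(nf(x)s(x)^d)$. Therefore
$$A:=n\mu\{s=0\}+\sum_j\min\{m_j,\,m_j^{1-1/d}\}=O(n\tau_n).$$

Call a finite set *exposed* if each member $r$ with $s(r)>0$ lies on the boundary of an open ball of radius $s(r)/26$ that contains no member. Subsets of exposed sets are exposed.

**Lemma 11.** $\mathbb E\sum_{I\subseteq P\text{ exposed}}e^{|I|}\le e^{CA}$.

*Proof.* Put $\gamma=2/(d-1)$. We use a known estimate [3]: the $i$-tuples in convex position in a ball of constant radius have Lebesgue measure at most $(Ci^{-\gamma})^i$. Indeed, by Bronshtein's theorem [5], the compact convex subsets of the ball have a Hausdorff $\varepsilon$-net of size $\exp(C\varepsilon^{-1/\gamma})$. Each tuple lies within distance $\varepsilon$ of the boundary of a member of the net, and that neighborhood has volume $O(\varepsilon)$. Taking $\varepsilon=i^{-\gamma}$ gives the estimate.

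Consider an exposed $i$-tuple in $B_j$, rescaled so that $t_j=1$. Each member lies on the boundary of an empty open ball of radius $\frac12$. Fix a $\frac14$-net of $B(c_j,\frac32)$ of constant size, and assign each member to a net point $o$ within distance $\frac14$ of the center of its ball. The member is then at distance between $\frac14$ and $\frac34$ from $o$.

Inversion at $o$ maps the complement of such an empty ball into a closed ball, with the image of the member on its boundary. So the images of the members assigned to $o$ are in convex position. The inversion has bounded distortion on the annulus in question, and the density on $B_j$ is $O(\mu(B_j))$.

Now sum over the $C^i$ assignments, and use the convexity of $i\log i$ to combine the constantly many groups. The probability that $i$ independent points from $\mu$ all lie in $B_j$ and form an exposed set is at most $(C\mu(B_j)\,i^{-\gamma})^i$.

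Split an arbitrary exposed set according to the first ball $B_j$ containing each member, treating $\{s=0\}$ as one more part. The multinomial formula bounds the expectation in the lemma by
$$e^{en\mu\{s=0\}}\prod_j\ \sum_{i\ge0}\frac{(Cm_j)^i}{(i!)^{1+\gamma}} .$$
Each sum is at most $e^{Cm_j}$. It is also at most
$$\Big(\sum_{i\ge0}\frac{(Cm_j)^{i/(1+\gamma)}}{i!}\Big)^{1+\gamma}=\exp\big(O(m_j^{(d-1)/(d+1)})\big).$$
Use the first bound when $m_j<1$ and the second otherwise. ∎

*Proof of Theorem 1.* Call $B_j$ *heavy* if $m_j\ge1$. There are at most $A$ heavy balls, and the queries outside them have probability at most $A/n$. We may assume that some ball is heavy, so $A\ge1$. Given $R$, the heavy balls are of two kinds.

**Case 1 (Near balls):** $\operatorname{dist}(c_j,R)\le2t_j$. For $x\in B_j$, the segment to $\mathrm{nn}(x,R)$ lies in $B(c_j,4t_j)$. Every point within distance $t_j$ of this segment has its nearest neighbor in $B(c_j,12t_j)$. So all of $B_j$ is internal with respect to $\Omega_j$.

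By Theorem 6 and bounded overlap, $n$ times the probability of an error in a near ball is at most $Ck(R)+\sum_{j\text{ heavy}}\Xi_j$. The sum does not depend on $R$ and has expectation $O(nL_n+A)$.

**Case 2 (Far balls):** $\operatorname{dist}(c_j,R)>2t_j$. Let $F$ be the union of these balls, and let $I=\{\mathrm{nn}(x,R):x\in F\}$. Then $h_R=h_I$ on $F$. For $x$ in a far ball $B_j$ and $r=\mathrm{nn}(x,R)$, we have $|x-r|>t_j$, and hence
$$s(r)\le25t_j+|x-r|\le26|x-r|.$$
The open ball of radius $|x-r|$ around $x$ contains no point of $R$, so $I$ is exposed.

Now fix one of the at most $2^A$ possible sets $F$. Fix also the indices of a nonempty $I\subseteq P$, and condition on those samples. Let $p(I,F)$ be the probability that $X\in F$ and $h_I(X)\ne Y$. Let $k(I,F)$ be the number of samples in $F$ that $h_I$ misclassifies. The other $n-|I|$ samples are independent, so
$$\mathbb E\,e^{np(I,F)/2-k(I,F)}\ \le\ e^{np(I,F)/2}\big(1-\tfrac12p(I,F)\big)^{n-|I|}\ \le\ e^{|I|}.$$

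Whether $I$ is exposed depends only on its own samples. Let $\Xi'$ be the maximum of $0$ and of $np(I,F)/2-k(I,F)$ over all $F$ and all nonempty exposed $I$. Lemma 11 gives $\mathbb Ee^{\Xi'}\le1+2^Ae^{CA}$, and Jensen's inequality gives $\mathbb E\,\Xi'=O(A)$.

For the pair arising from $R$, we have $k(I,F)\le k(R)$. So $n$ times the probability of an error in a far ball is at most $2k(R)+2\Xi'$.

Adding the two cases and using $A=O(n\tau_n)$ proves the theorem. ∎

*Proof of Corollary 2.* A Gaussian mixture satisfies $|\nabla\log f(x)|=O(1+|x|)$, so $s(x)\ge c/(1+|x|)$ and
$$\tau_n\le Cn^{-1/d}\int(1+|x|)\,f(x)^{1-1/d}\,dx=O(n^{-1/d}).$$
For both kinds of density, it now suffices to show that $L_n\ge cn^{-1/d}$.

If only one label has positive probability, all risks are zero. Otherwise choose a convex body $\Omega$ on which $f$ is bounded below and $\iint_{\Omega^2}\varphi>0$. Since $f$ is bounded, there is a radius $\varepsilon=cn^{-1/d}$ for which all balls of radius $\varepsilon$ have probability at most $1/(2n)$. Then
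$$L_n\ge cn\,\Phi,\qquad\text{where }\ \Phi=\iint_{x,x'\in\Omega,\ |x-x'|\le\varepsilon}\varphi(x,x')\,dx\,dx'.$$

The function $\varphi$ satisfies the triangle inequality. Divide each segment $[x,x']\subset\Omega$ into $J=\lceil\operatorname{diam}(\Omega)/\varepsilon\rceil$ equal steps. The linear map from $(x,x')$ to the endpoints of any one step has Jacobian $J^{-d}$. Hence $\iint_{\Omega^2}\varphi\le J^{d+1}\Phi$, and $L_n\ge cn^{-1/d}$ follows. ∎

## 4 Lower Bounds

We first show that the dependence on the dimension is real, even for natural algorithms. A subset $R$ is *selective* if every sample has a point of $R$ closer than its nearest enemy in $P$. Selective subsets are consistent. The RSS algorithm [10] builds one by scanning the samples in order of increasing nearest-enemy distance, and adding each sample that does not yet meet this condition.

**Theorem 12.** *Let $X$ be uniform in a cube. Let $Y$ be blue with probability $\eta$ and red otherwise, independently of $X$. Suppose that $d$ is large, $\eta$ is small in terms of $d$, and $n$ is large. Then the output of RSS, and any minimum selective subset, satisfy*
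$$\mathbb EL(R)\ge\tfrac14\,(1.01)^d\,L_n .$$

*Proof.* Here $L_n=2\eta(1-\eta)$. As observed in [10], two points selected by RSS with the same nearest enemy subtend an angle of at least $\pi/3$ at that enemy. For large $d$, at most $2^{0.402d}$ directions can be pairwise this far apart [18]. So for either choice of $R$,
$$\mathbb E|R|\le(1+2^{0.402d})\,\eta n\le(7/4)^{d/2}\eta n .$$

Rescale so that a unit ball inside the cube has probability $1/n$, and put $a=1.01$. Call a blue sample $b$ *isolated* if $B(b,a)$ lies in the cube and $B(b,4a)$ contains a red sample but no other blue sample. For our choice of parameters, the expected number of isolated samples is at least $\frac34\eta n$. Each of them belongs to every selective subset.

Let $r$ be a point at distance $\rho<2a$ from $b$. The part of $B(b,a)$ closer to $r$ than to $b$ lies in a ball of radius $\sqrt{a^2-\rho^2/4}$. So $r$ takes at most the fraction
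$$\psi(\rho)=\Big(1-\frac{\rho^2}{4a^2}\Big)^{d/2}$$
of $B(b,a)$, and more distant points take none. Each $r\in R$ affects at most one isolated sample.

The function $u(1-u/(4a^2))$ increases on $[0,\frac74]$, and its value $\vartheta$ at $\frac74$ is less than 1. The fractions taken by points with $\rho^2\ge\frac74$ have expected sum at most
$$\mathbb E|R|\cdot\psi\big(\sqrt{7/4}\big)\le\vartheta^{d/2}\eta n .$$
For $\rho^2<\frac74$, summing over all of $P$ gives at most
$$\eta n\int_0^{\sqrt{7/4}}d\,\rho^{d-1}\psi(\rho)\,\mathrm d\rho\ \le\ 2d\,\vartheta^{(d-1)/2}\eta n .$$

For large $d$, these two bounds total at most $\frac14\eta n$. The balls $B(b,a)$ are disjoint and have probability $a^d/n$ each. Thus the region classified blue has expected probability at least $\frac12a^d\eta$. A query in that region is misclassified with probability $1-\eta$. ∎

Finally, a bound in terms of $L_n$ alone cannot hold uniformly over densities, even for well-separated classes.

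**Theorem 13.** *There is $c>0$ with the following property. For every large $n$, there is a density in the plane with deterministic labels, whose two classes are at distance at least $\frac12$, such that*
$$L_n\le3(2/3)^n\qquad\text{and}\qquad\mathbb E\max_{R\text{ consistent}}L(R)\ge c .$$

*Proof.* First put uniform mass $\frac13$ on each of the segments $[0,\frac12]\times\{y\}$, for $y=1,0,-1$. The top segment is blue and the other two are red.

Divide $[0,\frac12]$ into $n$ equal intervals, and each interval into five equal parts. Call an interval *special* if it has no middle sample, has a top sample in its third part, and has bottom samples in its first and fifth parts. Each interval is special with probability bounded below by a constant. Let $R$ consist of three such samples from every special interval. If there is no special interval, take $R=P$.

The top and bottom samples are correctly classified. For a point on the middle segment, the nearest point of $R$ is determined by horizontal distance. Outside the special intervals this is a bottom point, so $R$ is consistent. Inside each special interval, at least $\frac3{10}$ of the middle segment is classified blue. Hence $\mathbb EL(R)$ is bounded below by a constant.

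Now thicken the segments to rectangles of height $\varepsilon$. Almost surely the distance comparisons above are strict, so they persist as $\varepsilon\to0$. By Fatou's lemma, half of the lower bound remains valid for small $\varepsilon$. The full rule makes no error when all three rectangles contain a sample, and this fails with probability at most $3(2/3)^n$. ∎

## References

1. F. Angiulli. Fast nearest neighbor condensation for large data sets classification. *IEEE Trans. Knowl. Data Eng.* 19, 2007.
2. R. Barandela, F. J. Ferri and J. S. Sánchez. Decision boundary preserving prototype selection for nearest neighbor classification. *Int. J. Pattern Recognit. Artif. Intell.* 19, 2005.
3. I. Bárány. A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.* 38, 2001.
4. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
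5. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
6. T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.
7. L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*, Chapter 19. Springer, 1996.
8. H. Edelsbrunner. Deformable smooth surface design. *Discrete Comput. Geom.* 21, 1999.
9. D. Eppstein. Finding relevant points for nearest-neighbor classification. *SOSA*, 2022.
10. A. Flores-Velazco and D. M. Mount. Guarantees on nearest-neighbor condensation heuristics. *CCCG*, 2019. arXiv:1904.12142.
11. A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. *ESA*, 2020. arXiv:2002.06650.
12. A. Flores-Velazco and D. M. Mount. Boundary-sensitive approach for approximate nearest-neighbor classification. *ESA*, 2021.
13. L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *NIPS*, 2014.
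14. L.-A. Gottlieb, T. Sharabi and R. Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951, 2023.
15. L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* 22, 2021.
16. S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.* 49, 2021.
17. P. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory* 14, 1968.
18. G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems Inform. Transmission* 14, 1978.
19. A. Kontorovich, S. Sabato and R. Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. *NIPS*, 2017.
20. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
21. C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.
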